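# A Short Proof of the Performance Bound for Non-Parametric Approximate Linear Programming

Claude

*Autonomous unpublished manuscript*

## Abstract

Non-parametric approximate linear programming (NP-ALP) fits a Lipschitz value function to sampled transitions of a Markov Decision Process. Pazis and Parr bounded the max-norm loss of the resulting policy by a sum of four error terms. We prove their theorem in a few lines, by shrinking the Bellman backup toward a constant until it is as smooth as the fitted function. The proof uses no earlier performance bound and gives a sharper inequality, which is attained in an example. Separately, we show that the published numerical estimate of the two sampling terms is false in general, and we prove a replacement with the same convergence rate.

## 1 Introduction and motivation

The optimal value function of a Markov Decision Process is the least function that satisfies every Bellman constraint. NP-ALP keeps finitely many of these constraints, estimates each from nearby samples, and adds a Lipschitz condition. Its main guarantee, Theorem 4.5 of Pazis and Parr (2013a), is that the resulting policy loses at most

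$$\frac{\epsilon_C+\epsilon_d+\epsilon_s^-+\epsilon_s^+}{1-\gamma}$$

at every state. Here $\epsilon_C$ accounts for imposing too much smoothness, $\epsilon_d$ for gaps between samples, and $\epsilon_s^\pm$ for errors at the samples.

The original proof bounds the Bellman residual of an implied action-value function. It treats active, inactive and missing constraints separately, bounds the length of a tight smoothness constraint, maximizes over that length, and then invokes a theorem from a companion paper. We replace this with two inequalities for the state value function. The one new step is a convex combination, which makes the distance to the selected sample cancel, so that it never has to be bounded.

The contributions are as follows: 1) We give a short, self-contained proof of the theorem, including the original expressions for $\epsilon_C$ and $\epsilon_d$. 2) The same proof gives a stronger bound. 3) We correct the separate high-probability estimate of $\epsilon_s^\pm$ (their Lemma 4.2). Our estimate has larger constants on the neighborhood radius, and Section 6 shows that the printed ones cannot hold in general.

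## 2 Background

Consider a *Markov Decision Process* with state space $\mathcal S$, action space $\mathcal A$, discount factor $\gamma\in[0,1)$, and rewards in $[R_{\min},R_{\max}]$, where $R_{\min}<R_{\max}$. Put

$$Q_{\min}=\frac{R_{\min}}{1-\gamma},\qquad Q_{\max}=\frac{R_{\max}}{1-\gamma},\qquad \Delta=Q_{\max}-Q_{\min}.$$

Functions on $\mathcal S$ are taken to be bounded and measurable. The *backup* of such a function $V$ is

$$BV(s,a)=E[\,r+\gamma V(s')\mid s,a\,].$$

The value of a policy $\pi$ and the optimal value lie in $[Q_{\min},Q_{\max}]$ and satisfy

$$V^\pi(s)=BV^\pi(s,\pi(s)),\qquad V^*(s)=\sup_a BV^*(s,a).$$

We write $z_+=\max(z,0)$.

## 3 Non-parametric ALP

### Definitions and assumptions

As in Pazis and Parr (2013a), the state-action space carries a bounded distance $d$, and distances between states satisfy

$$d(s,s')=d\big((s,a),(s',a)\big)\le d\big((s,a),(s',a')\big)\quad\text{for all }a,a'.$$

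The data are $n$ pairs $x_i=(s_i,a_i)$ with outcomes $(r_i,s_i')$. Let $N_i$ index the $k$ samples nearest to $x_i$, including $i$. Define

$$d_{\max}=\sup_x\min_i d(x,x_i),\qquad d_k=\max_i\max_{j\in N_i}d(x_i,x_j).$$

For a smoothness parameter $L>0$ (their $L_{\tilde Q}$), the sampled backup is

$$b_i(V)=\frac1k\sum_{j\in N_i}\big(r_j+\gamma V(s_j')-L\,d(x_i,x_j)\big).$$

### The algorithm

1. Minimize $\sum_iV(s_i)$ over $L$-Lipschitz functions $V$ with $V(s_i)\ge b_i(V)$ for all $i$. The *solution* $\tilde V$ is the pointwise least feasible function, which also fixes the values at states absent from the objective.
2. Call $i$ *active* if $\tilde V(s_i)=b_i(\tilde V)$.
3. At state $s$, select an active $i$ that maximizes $\tilde V(s_i)-L\,d(s,s_i)$, and play $\pi(s)=a_i$.

### Key properties

**The solution is a maximum of cones.** Let $T_iV(s)=b_i(V)-L\,d(s,s_i)$. The map $T=\max_iT_i$ is a monotone $\gamma$-contraction in max-norm, and its fixed point is feasible. Every feasible $V$ satisfies $V\ge TV\ge T^2V\ge\cdots$, so it lies above that fixed point. Thus $\tilde V$ exists and

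$$\tilde V=\max_iT_i\tilde V. \tag{1}$$

The constant $Q_{\max}$ is feasible, so $\tilde V\le Q_{\max}$.

**The policy attains the maximum.** An index attaining (1) at $s$ is active, because $\tilde V(s_i)\le\tilde V(s)+L\,d(s,s_i)=b_i(\tilde V)$. So the maximum in step 3 equals the one in (1), and the index selected at $s$ satisfies

$$\tilde V(s)=\tilde V(s_i)-L\,d(s,s_i). \tag{2}$$

To match the original notation, let $\tilde Q(x)=\max_i\{b_i(\tilde V)-L\,d(x,x_i)\}$ be the implied action-value function. Then $\tilde Q(s,a)\le\tilde V(s)$, with equality at $a=\pi(s)$. Hence $\pi$ is the greedy policy of Pazis and Parr, and their $B\tilde Q$ is our $B\tilde V$.

## 4 Error bounds

Write $F=B\tilde V$, and let $K$ be its Lipschitz constant (their $L_{B\tilde Q}$). Let $\epsilon_s^-,\epsilon_s^+\ge0$ bound the underestimation and overestimation at the samples:

$$F(x_i)\le\tilde V(s_i)+\epsilon_s^-\ \text{ for all }i,\qquad \tilde V(s_i)\le F(x_i)+\epsilon_s^+\ \text{ for active }i. \tag{3}$$

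This asks no more than the original proof, which also applies $\epsilon_s^-$ to inactive samples (in its Lemma 4.3). The other two terms are the expressions in its Lemmas 4.3 and 4.4:

$$\epsilon_d=(K+L)\,d_{\max},\qquad \epsilon_C=\Delta\,(K/L-1)_+.$$

We can now state the main theorem, which holds for every data set.

**Theorem 4.1.** *Let $\theta=L/\max(K,L)$. For all $s\in\mathcal S$,*

$$V^*(s)-V^\pi(s)\ \le\ \frac{\epsilon_s^-+\epsilon_d}{1-\gamma}+\frac{\epsilon_s^++(1-\theta)\Delta}{1-\theta\gamma}\ \le\ \frac{\epsilon_C+\epsilon_d+\epsilon_s^-+\epsilon_s^+}{1-\gamma}.$$

*Proof.* The function $F(s,a)-\tilde V(s)$ is $(K+L)$-Lipschitz and at most $\epsilon_s^-$ at the samples. So for all $(s,a)$,

$$F(s,a)\le\tilde V(s)+\epsilon_s^-+\epsilon_d. \tag{4}$$

The function $G=\theta F+(1-\theta)Q_{\max}$ is $L$-Lipschitz, and $G\ge F$ because $F\le Q_{\max}$. If $i$ is selected at $s$, then (2) and (3) give

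$$\tilde V(s)\le\epsilon_s^++G(s_i,a_i)-L\,d(s,s_i)\le\epsilon_s^++G(s,\pi(s)). \tag{5}$$

Put $M=\sup(V^*-\tilde V)$ and $M'=\sup(\tilde V-V^\pi)$, both finite. Since $BV^*\le F+\gamma M$, inequality (4) gives

$$M\le\epsilon_s^-+\epsilon_d+\gamma M.$$

Since $F(s,\pi(s))\le V^\pi(s)+\gamma M'$ and $Q_{\max}\le V^\pi(s)+\Delta$, inequality (5) gives

$$M'\le\epsilon_s^++\theta\gamma M'+(1-\theta)\Delta.$$

Solving for $M$ and $M'$ and adding proves the first inequality. The second follows from $(1-\theta)\Delta\le\epsilon_C$ and $\theta\le1$. □

The outer inequality is Theorem 4.5 of Pazis and Parr (2013a). The middle expression is strictly smaller whenever $K>L$. Its smoothness term $(1-\theta)\Delta/(1-\theta\gamma)$ never exceeds $\Delta$, whereas $\epsilon_C/(1-\gamma)$ grows without limit in $K/L$. The proof also dispenses with the assumption $\tilde V\ge Q_{\min}$ (their footnote 6), which the distance penalties can violate.

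One could instead read $\epsilon_d$ and $\epsilon_C$ in the original statement as any constants for which $-\epsilon_d-\epsilon_s^-\le\tilde Q-F\le\epsilon_C+\epsilon_s^+$ everywhere. That reading is covered too. Inequality (4) is then immediate, and so is $\tilde V(s)\le\epsilon_C+\epsilon_s^++F(s,\pi(s))$. The bounds on $M$ and $M'$ follow as above with $\theta=1$.

The proof of the main theorem is complete. To derive a sample complexity from it, one also needs the size of $\epsilon_s^\pm$ for random data. For the rest of this section, condition on $x_1,\dots,x_n$. Assume that they determine the sets $N_i$, and that the outcomes are then independent draws from the process.

We use the inequality of Hoeffding (1963): the mean of $k$ independent variables, each confined to an interval of length $w$, exceeds its expectation by $t$ or more with probability at most $e^{-2kt^2/w^2}$, and likewise from below. The original analysis applies this to $r_j+\gamma\tilde V(s_j')$. Those variables need not be independent, because $\tilde V$ is fitted to the same outcomes. We remove the dependence by adapting the bracketing method of Zurek and Chen (2026). For $\delta\in(0,1)$, put

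$$\tau=\sqrt{\frac{\ln(2n/\delta)}{2k}}.$$

**Lemma 4.2.** *Fix $q\le Q_{\min}$ and let $t=(Q_{\max}-q)\tau$. Outside an event of probability at most $\delta$, if $\tilde V\ge q$ then (3) holds with*

$$\epsilon_s^-=t+(K+L)d_k+4\gamma Ld_k,\qquad \epsilon_s^+=t+(K-L)_+d_k+4\gamma Ld_k.$$

*Proof.* Fix $i$, and put $h=4Ld_k$ and

$$\beta(V)=\frac1k\sum_{j\in N_i}\big(BV(x_j)-L\,d(x_i,x_j)\big).$$

Let $J=\{m:N_m\cap N_i\neq\emptyset\}$, so that $d(s_m,s_i)\le2d_k$ for $m\in J$. We will replace all the cones indexed by $J$ with a single cone.

For a function $f$, let $\Gamma f$ be the fixed point of the contraction $V\mapsto\max\{f,\max_{m\notin J}T_mV\}$. For a constant $c\ge0$,

$$f\le f'+c\quad\Longrightarrow\quad\Gamma f\le\Gamma f'+c, \tag{6}$$

because $z=\sup(\Gamma f-\Gamma f')$ satisfies $z\le\max(c,\gamma z)$.

For $u\in\mathbb R$, let $f_u$ be $u-L\,d(\cdot,s_i)$ clipped to $[q,Q_{\max}]$, and let $W_u=\Gamma f_u$. The contraction preserves this range, so $W_u$ and each $r_j+\gamma W_u(s'_j)$ lie in $[q,Q_{\max}]$. By (6), $0\le W_v-W_u\le v-u$ for $u\le v$. Hence the functions

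$$g(u)=u-\beta(W_u),\qquad \hat g(u)=u-b_i(W_u)$$

have difference quotients in $[1-\gamma,1]$, and are increasing bijections of $\mathbb R$.

Condition on the outcomes outside $N_i$. This fixes every $W_u$, and therefore the two points $u_-=g^{-1}(-t)$ and $u_+=g^{-1}(t+\gamma h)$. At each of them, $b_i(W_u)$ is a mean of $k$ independent terms and has expectation $\beta(W_u)$. By Hoeffding's inequality, except with probability $\delta/n$,

$$\hat g(u_-)<0\qquad\text{and}\qquad\hat g(u_+)>\gamma h. \tag{7}$$

Now assume (7) and $\tilde V\ge q$. Put $U=\tilde V(s_i)$ and $f=\max\{f_U,\max_{m\in J}T_m\tilde V\}$. Since $f_U\le\tilde V$, equation (1) gives $\tilde V=\Gamma f$. For $m\in J$,

$$T_m\tilde V(s)\le\tilde V(s_m)-L\,d(s,s_m)\le U-L\,d(s,s_i)+2L\,d(s_m,s_i)\le f_U(s)+h.$$

Thus $f_U\le f\le f_U+h$, and (6) yields $W_U\le\tilde V\le W_U+h$.

Feasibility gives $\hat g(U)\ge U-b_i(\tilde V)\ge0$. So $U>u_-$, which means

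$$U>\beta(W_U)-t\ge\beta(\tilde V)-t-\gamma h.$$

If $i$ is active, then $\hat g(U)=b_i(\tilde V)-b_i(W_U)\le\gamma h$. So $U<u_+$, which means

$$U<\beta(W_U)+t+\gamma h\le\beta(\tilde V)+t+\gamma h.$$

Finally, $-(K+L)d_k\le\beta(\tilde V)-F(x_i)\le(K-L)_+d_k$, because $F$ is $K$-Lipschitz. A union bound over $i$ finishes the proof. □

Pazis and Parr take $q=Q_{\min}$ and state the values $\epsilon_s^-=\Delta\tau+2Ld_k$ and $\epsilon_s^+=\Delta\tau$. When $K\le L$, Lemma 4.2 recovers each of these up to the term $4\gamma Ld_k$, which pays for the dependence. We have not determined whether that term can be removed. When $K>L$, the stated values are false in general (Section 6). The rate in their Corollary 4.10 survives, even without assuming $\tilde V\ge Q_{\min}$.

**Corollary 4.3.** *Let $\Lambda=\max(K,L)$. With probability at least $1-\delta$, for all $s\in\mathcal S$,*

$$V^*(s)-V^\pi(s)\le\frac{\epsilon_C+2\Delta\tau+\Lambda(3d_{\max}+11d_k)}{1-\gamma}.$$

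*In particular, let $\ell=\ln(2n/\delta)\le n$ and $k=\lceil\ell^{D/(2+D)}n^{2/(2+D)}\rceil$. If $d_{\max}=O(n^{-1/D})$ and $d_k=O((k/n)^{1/D})$, as for evenly spread samples in dimension $D$, then the numerator is*

$$\epsilon_C+O\big((\Delta+\Lambda)(\ell/n)^{1/(2+D)}\big).$$

*Proof.* The loss never exceeds $\Delta$, so we may assume $2\tau\le1-\gamma$. Using a nearest sample in (1) gives

$$\inf\tilde V\ge R_{\min}+\gamma\inf\tilde V-L(d_{\max}+d_k).$$

So $\tilde V\ge q$ always holds for $q=Q_{\min}-L(d_{\max}+d_k)/(1-\gamma)$. For this $q$ we have $2t\le2\Delta\tau+L(d_{\max}+d_k)$. Insert Lemma 4.2 into Theorem 4.1 and use $K+L+(K-L)_+\le2\Lambda$. For the stated $k$, each of $\tau$, $d_{\max}$ and $d_k$ is $O((\ell/n)^{1/(2+D)})$. □

## 5 Related Work

The closest work is that of Pazis and Parr (2013a), who extended their NP-ALP algorithm (Pazis and Parr 2011) to noisy samples and stated the theorem proved here; see also Pazis (2012). We know of no later proof of it. The cone structure of the solution and the nearest-sample estimate behind (4) are theirs, and maxima of cones go back to McShane (1934). What is new in the proof of Theorem 4.1 is the majorant $G$. It replaces their analysis of tight smoothness constraints and produces the smaller discount $\theta\gamma$.

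Passing from one-step inequalities to a policy loss, as we do with $M$ and $M'$, is the standard Bellman residual argument (Williams and Baird 1994). The original proof imports a version of it from Pazis and Parr (2013b). Shrestha et al. (2020) also use the residual to analyze a related nearest-neighbor model. Touati, Taiga, and Bellemare (2020) model misspecification by assuming that the action values are a Lipschitz function plus a bounded error. The function $G$ supplies such a decomposition of $F$ explicitly.

Lemma 4.2 draws on two ideas from the tabular setting. Agarwal, Kakade, and Yang (2020) decouple a fitted value function from one state's samples through a one-parameter family of absorbing processes. Zurek and Chen (2026) use the monotonicity of a scalar residual to test only two members of the family, a device also familiar from M-estimation (Huber 1964). Our addition is to merge all constraints that share samples with a given one into a single cone.

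## 6 A Worked Example

This section gives an instance where the first inequality of Theorem 4.1 is an equality and the originally stated sampling constants fail.

Take $\gamma=0$, $\mathcal S=\{-5,0,11\}$, $\mathcal A=\{1,2\}$, $L=4$, and the distance $|s-s'|+100|a-a'|$. The rewards are deterministic:

| | $s=-5$ | $s=0$ | $s=11$ |
|---|---|---|---|
| $a=1$ | 30 | 55 | 0 |
| $a=2$ | 0 | 0 | 55 |

Thus $\Delta=55$ and $K=5$. Sample the pair $(0,1)$ once and every other pair $k>45$ times, so that $n=5k+1$, $d_{\max}=0$ and $d_k=5$.

At a repeated pair, $b_i$ equals the reward. At $(0,1)$ it equals

$$\frac{55+(k-1)(30-4\cdot5)}{k}=10+\frac{45}{k}<11.$$

By (1), $\tilde V$ takes the values $30$, $11$ and $55$ at the three states. The value $\tilde V(0)=55-4\cdot11$ comes only from the pair $(11,2)$. Hence $\pi(0)=2$, and the loss at state $0$ is $55$.

Condition (3) holds with $\epsilon_s^-=44$ and $\epsilon_s^+=0$, and $\theta=4/5$. The first bound of Theorem 4.1 is therefore exactly $44+11=55$. All active constraints are free of error here, which shows that $\epsilon_s^-$ must cover inactive samples.

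Substituting Lemmas 4.2–4.4 of Pazis and Parr (2013a) into their theorem would instead bound the loss by

$$\epsilon_C+2Ld_k+2\Delta\tau=53.75+110\,\tau.$$

For $k=10^5$ and $\delta=0.05$ this is below $54.8$, so that numerical bound fails with probability one. Their Lemma 4.2 also fails by itself. If state $11$ is deleted, the constraint at $(0,1)$ becomes active and underestimates by $45-45/k$, which exceeds the stated $40+55\tau$ for large $k$.
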